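# The Exact Recovery Threshold of SOMP Under the $\ell_2$-Norm of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous orthogonal matching pursuit (SOMP) estimates the support of a matrix with $L$ nonzero rows from $d$ noisy measurement vectors. Let $\mu$ be the mutual coherence, let $\Delta=1-(2L-1)\mu>0$, and let the noise have spectral norm at most $\epsilon$. Zhang and Kim proved that SOMP succeeds if every nonzero row has norm greater than $2\epsilon/\Delta$. We determine the smallest constant $\kappa$ that can replace $2/\Delta$, for every $L$ and $\mu$ and for both stopping rules. It is an explicit one-variable minimum and satisfies $\kappa<\sqrt{3+\Delta^{-2}}$. The worst case needs several measurement vectors: the threshold equals $\kappa$ if and only if $d\ge L+1$. For every $d\ge2$, we also determine the threshold up to a factor $1+O(L^{-2/5})$. For random noise, we obtain the best possible bound on the recovery probability in terms of the distribution of the noise norm.

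## I. Introduction

In the multiple measurement vectors model, one observes
$$\mathbf Y=\mathbf\Phi\mathbf C+\mathbf N.\tag{1}$$
The matrix $\mathbf\Phi\in\mathbb R^{M\times N}$ has unit-norm columns (atoms) $\phi_i$, the signal $\mathbf C\in\mathbb R^{N\times d}$ has row support $\Omega$ of size $L$, and $\mathbf N$ is noise. The task is to find $\Omega$. We write $C_{\min}$ for the smallest norm of a nonzero row, and assume throughout that
$$\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|\le\mu,\qquad \mu>0,\qquad \Delta=1-(2L-1)\mu>0 .$$

Without noise, $\Delta>0$ ensures that SOMP succeeds [2], [3], and this condition cannot be weakened [4]. With noise, the main theorem of Zhang and Kim [1] gives success when $\|\mathbf N\|_2\le\epsilon$ and
$$C_{\min}>2\epsilon/\Delta.\tag{2}$$
Their guarantees for random noise are all derived from (2).

For $d=1$, condition (2) goes back to Donoho, Elad and Temlyakov [5]; see also [6] and the recent account [7]. A version with the Frobenius norm of the noise appears in [8]. The refinements in [9], [10] exploit decay of the coefficient magnitudes, which is more information than $C_{\min}$ provides. Other analyses assume restricted isometry [11] or Gaussian noise [12]–[14]. Under the hypotheses above, (2) is the best guarantee for SOMP that we know of.

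We answer three questions: (i) what is the optimal constant in (2)? (ii) how does it depend on $d$? (iii) what recovery probability follows from the distribution of $\|\mathbf N\|_2$? The contributions are as follows.

- Put $p_L=L\mu/(1+\mu)$ and $\gamma_L=1-2p_L$. We prove that the optimal replacement for $2/\Delta$ is the number $\kappa>0$ given by
$$\kappa^2=\frac1{1+\mu}\min_{0<s<\gamma_L}\left[\frac{a^2}{s(1-s)}+\frac{b^2}{s(\gamma_L-s)}\right],\tag{3}$$
where
$$a=\sqrt{1-1/L},\qquad b=\sqrt{a^2p_L^2+(1-p_L)\gamma_L/L}.$$
This holds whether SOMP stops after $L$ iterations or by testing its residual (Theorems 1 and 2).

- We show that $\kappa$ is the threshold exactly when $d\ge L+1$. We also give a formula for the threshold that is asymptotically exact as $L\to\infty$, uniformly in $\mu$ and $d\ge2$ (Theorem 3). For $d=o(L)$ it reduces to $\max\{2,1/\Delta\}$.

- For random noise, we bound the successful recovery probability (SRP) from below. The bound is attained for every continuous distribution of the noise norm (Theorem 4).

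### A. Paper Organization and Notation

Section II defines the algorithms and the threshold. Section III bounds the signal energy at a failing iteration. Sections IV and V treat bounded and random noise, Section VI gives numerical values, and Section VII concludes.

*Notation:* $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $\mathbf\Phi_T$ consists of the columns indexed by $T$, and $\mathbf C_T$ consists of the rows indexed by $T$. The all-ones vector is $\mathbf 1$, and $\succeq$ is the positive semidefinite order.

## II. Background

### A. SOMP Algorithms

SOMP starts from $S=\emptyset$. Let $\mathbf P_S^\perp$ be the projector onto the orthogonal complement of the columns of $\mathbf\Phi_S$. Each iteration adds to $S$ an index $i\notin S$ with the largest *score*
$$\|\phi_i^T\mathbf R\|_2,\qquad \mathbf R=\mathbf P_S^\perp\mathbf Y .$$
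We use the names from [1]. SOMPS stops after $L$ iterations, and SOMPT stops as soon as $\|\mathbf R\|_2\le\tau$. We let SOMPT stop at equality, so that noise of norm exactly $\tau$ is covered. An algorithm *succeeds* if it returns $\Omega$ however ties are broken, and *fails* otherwise.

Define $\kappa_d=\kappa_d(L,\mu)$ as the supremum of $C_{\min}$ over all instances of (1) with $d$ columns and $\|\mathbf N\|_2\le1$ on which SOMPS fails. The sizes $M$ and $N$ are unrestricted. By scaling, $\kappa_d$ is the least constant for which $C_{\min}>\kappa_d\epsilon$ guarantees success. Condition (2) says that $\kappa_d\le2/\Delta$.

### B. Motivations

Without noise, the worst case of SOMP already occurs for signals of rank one [15]. A spectral norm constraint behaves differently, because the noise can have full strength in $d$ orthogonal directions at once. It can therefore lower all the correct scores while raising an incorrect one.

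To make full use of this, the signal rows must point in different directions. Interference between atoms, however, is largest when the rows are parallel. The proof of (2) charges for both effects in full, whereas the exact threshold comes from the tradeoff between them.

## III. Preliminaries

Set $q=1/\mu-L+1$, so that $q>L$. For $1\le k\le L$, define
$$\beta_k=\frac1{q+k},\qquad p_k=k\beta_k,\qquad g_k=1-p_k,\qquad \gamma_k=1-2p_k=g_k^2-p_k^2>0 .$$
These agree with the quantities in (3), and $\gamma_L=\Delta/(1+\mu)$. Also set
$$\alpha_k=\min\{1,d/k\},\qquad \omega=\frac1{1+\mu}=1-\beta_L .$$
Note that $\omega\ge g_k$ for every $k$, and that $\omega=a^2+g_L/L$.

Suppose $S\subsetneq\Omega$ has been selected. Let $T=\Omega\setminus S$ and $k=|T|$, and define
$$\psi_i=\sqrt\omega\,\mathbf P_S^\perp\phi_i,\qquad \mathbf\Psi=[\psi_i]_{i\in T},\qquad \mathbf H=\mathbf\Psi^T\mathbf\Psi,\qquad \mathbf X=\mathbf C_T/\sqrt\omega .$$
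Then $\|\psi_i\|_2^2\le\omega$, and
$$\mathbf R=\mathbf\Psi\mathbf X+\mathbf P_S^\perp\mathbf N,\qquad \sqrt\omega\,\phi_i^T\mathbf R=\psi_i^T(\mathbf\Psi\mathbf X+\mathbf N).\tag{4}$$

The first lemma is a rescaling of [9, Lemma 1]. We include its short proof.

**Lemma 1** (Projected atoms). *For all $i,j\notin S$, we have $|\delta_{ij}-\langle\psi_i,\psi_j\rangle|\le\beta_k$. If all distinct atoms have inner product $-\mu$, then $\langle\psi_i,\psi_j\rangle=\delta_{ij}-\beta_k$.*

*Proof.* Let $\mathbf G=\mathbf\Phi^T\mathbf\Phi$ and $l=L-k$. Then
$$(1+\mu)(\delta_{ij}-\langle\psi_i,\psi_j\rangle)=\big[(1+\mu)\delta_{ij}-G_{ij}\big]+\mathbf G_{iS}\mathbf G_{SS}^{-1}\mathbf G_{Sj}.$$
The bracket has absolute value at most $\mu$. By diagonal dominance, the absolute row sums of $\mathbf G_{SS}^{-1}$ are at most $1/(1-(l-1)\mu)$. So the last term has absolute value at most $l\mu^2/(1-(l-1)\mu)$. These two bounds add up to $(1+\mu)\beta_k$. When all off-diagonal entries of $\mathbf G$ are $-\mu$, both terms equal their bounds. ∎

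Consequently, $\mathbf B=\mathbf I-\mathbf H$ satisfies
$$\operatorname{tr}\mathbf B\le p_k,\qquad \|\mathbf B\|_F\le p_k,\qquad\text{and so}\qquad \mathbf H\succeq g_k\mathbf I.\tag{5}$$

The next lemma is a planar case of the standard duality for optimization with one quadratic constraint.

**Lemma 2** (Farthest point of an ellipse). *Let $0<\gamma<1$, $a_0,e_0\ge0$ and $b_0>0$. The function*
$$f(s)=\frac1s\left(e_0+\frac{a_0^2}{1-s}+\frac{b_0^2}{\gamma-s}\right)$$
*has a minimizer $s_*\in(0,\gamma)$. Its minimum equals the maximum of $x^2+y^2$ subject to*
$$\gamma x^2+y^2\le2b_0x+2a_0y+e_0.\tag{6}$$
*This maximum is attained at $x=b_0/(\gamma-s_*)$, $y=a_0/(1-s_*)$, where (6) holds with equality.*

*Proof.* A minimizer exists because $f\to\infty$ at both endpoints. Any point satisfying (6) obeys
$$s(x^2+y^2)\le e_0+[2a_0y-(1-s)y^2]+[2b_0x-(\gamma-s)x^2]\le sf(s).$$
Now take the stated point. Differentiating $sf(s)$ at $s_*$, where $f'(s_*)=0$, gives $f(s_*)=x^2+y^2$. Hence $s_*(x^2+y^2)=e_0+a_0y+b_0x$. Adding the identity $(\gamma-s_*)x^2+(1-s_*)y^2=b_0x+a_0y$ gives equality in (6). ∎

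For $0<p<1/2$ and $0\le\alpha\le1$, let $K(p,\alpha)$ be the largest distance from the origin to a point of the ellipse
$$(1-p)^2x^2+(y-\sqrt\alpha)^2\le(1+px)^2.\tag{7}$$
Lemma 2 with $(\gamma,a_0,b_0,e_0)=(1-2p,\sqrt\alpha,p,1-\alpha)$ gives
$$K(p,\alpha)^2=\min_{0<s<1-2p}f_{p,\alpha}(s),\qquad f_{p,\alpha}(s)=\frac1s+\frac\alpha{1-s}+\frac{p^2}{s(1-2p-s)}.\tag{8}$$

We now prove the main estimate. As in [1], [6], we compare an incorrect score with the mean square of the correct scores. We then keep signal and noise together in one quadratic inequality and use a Lagrange multiplier. Step 3 below uses a classical two-moment bound, of the kind applied to traces of inverses in [16].

**Proposition 1** (Energy at a failing iteration). *Let $\|\mathbf N\|_2\le1$. Suppose some $j\notin\Omega$ has a score at least as large as that of every $i\in T$. Then, for all $0<s<\gamma_k$,*
$$\frac{\|\mathbf X\|_F^2}{k}\le F_k(s):=\frac\omega s+\frac1{1-s}+\frac{\beta_k(1+s)}{(1-s)(\gamma_k-s)}+\frac{p_k^2(\omega-g_k/k)}{s(\gamma_k-s)},\tag{9}$$
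*and*
$$\frac{\|\mathbf X\|_F^2}{k}\le f_{p_k,\alpha_k}(s)+\frac{2p_k\sqrt{\alpha_k/k}}{(1-s)(\gamma_k-s)}.\tag{10}$$
*The common left-hand side is at least $(1+\mu)C_{\min}^2$.*

*Proof.* The last assertion follows from the definition of $\mathbf X$. We drop the subscript $k$.

*Step 1: Eliminating the signal.* Put $\mathbf w=\sqrt k\,\mathbf\Psi^T\psi_j$, so that $\|\mathbf w\|_2\le p$ by Lemma 1. Summing the squared score inequalities over $T$ and using (4) gives
$$\|\mathbf H\mathbf X+\mathbf\Psi^T\mathbf N\|_F^2\le\|\mathbf w^T\mathbf X+\sqrt k\,\psi_j^T\mathbf N\|_2^2.\tag{11}$$
By (5), the matrix $\mathbf D=(\mathbf H^2-s\mathbf I)^{-1}$ is positive definite, and
$$\theta:=\mathbf w^T\mathbf D\mathbf w\le\frac{p^2}{g^2-s}<1,\qquad \frac\theta{1-\theta}\le\frac{p^2}{\gamma-s}.\tag{12}$$
Define
$$\mathbf V=\mathbf X+\mathbf D\mathbf H\mathbf\Psi^T\mathbf N,\qquad \mathbf v=\sqrt k\,\psi_j-\mathbf\Psi\mathbf H\mathbf D\mathbf w,\qquad A=\|\mathbf D^{-1/2}\mathbf V\|_F .$$
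Since $\mathbf H^2\mathbf D=\mathbf I+s\mathbf D$, completing the square shows that the left side of (11) equals
$$s\|\mathbf X\|_F^2+A^2-s\operatorname{tr}(\mathbf N^T\mathbf\Psi\mathbf D\mathbf\Psi^T\mathbf N).$$
By Cauchy–Schwarz, the right side of (11) satisfies
$$\|\mathbf w^T\mathbf V+\mathbf v^T\mathbf N\|_2^2\le\big(\sqrt\theta A+\|\mathbf v^T\mathbf N\|_2\big)^2\le A^2+\frac{\|\mathbf v^T\mathbf N\|_2^2}{1-\theta}.$$
Cancelling $A^2$ leaves
$$\|\mathbf X\|_F^2\le\operatorname{tr}(\mathbf N^T\mathbf\Lambda\mathbf N),\qquad \mathbf\Lambda=\mathbf\Psi\mathbf D\mathbf\Psi^T+\frac{\mathbf v\mathbf v^T}{s(1-\theta)}\succeq0.\tag{13}$$

*Step 2: The rank-one term.* The function $\chi(\lambda)=\lambda/(\lambda^2-s)$ is positive and decreasing on $[g,\infty)$. Using $\mathbf H^3\mathbf D^2=\mathbf H\mathbf D+s\mathbf H\mathbf D^2$, we obtain
$$\begin{aligned}\|\mathbf v\|_2^2&=k\|\psi_j\|_2^2-2\mathbf w^T\mathbf H\mathbf D\mathbf w+\mathbf w^T\mathbf H^3\mathbf D^2\mathbf w\\&=k\|\psi_j\|_2^2+\mathbf w^T\mathbf D\big(s\chi(\mathbf H)-\mathbf H\big)\mathbf w\\&\le k\omega+\theta\big(s\chi(g)-g\big).\end{aligned}$$
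The last line equals $k\omega(1-\theta)+\theta(k\omega-g+s\chi(g))$. Since $k\omega\ge g$, (12) gives
$$\frac{\|\mathbf v\|_2^2}{s(1-\theta)}\le\frac{k\omega}s+\frac{p^2(k\omega-g)}{s(\gamma-s)}+\frac{p^2\chi(g)}{\gamma-s}.\tag{14}$$

*Step 3: The term $\mathbf\Psi\mathbf D\mathbf\Psi^T$.* Let $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $\mathbf B$. The nonzero eigenvalues of $\mathbf\Psi\mathbf D\mathbf\Psi^T$ are $\chi(1-\nu_i)$, in decreasing order. Choose either
$$(r,\xi)=(k,1)\qquad\text{or}\qquad r=\min\{d,k\},\quad \xi=\sqrt r .$$
The matrix $\mathbf N\mathbf N^T$ is dominated by a projector of rank at most $d$. So, for either choice,
$$\operatorname{tr}(\mathbf N^T\mathbf\Psi\mathbf D\mathbf\Psi^T\mathbf N)\le\sum_{i\le r}\chi(1-\nu_i).$$
For either choice, (5) also gives $\nu_i\le p$, $\sum_{i\le r}\nu_i\le\xi p$ and $\sum_{i\le r}\nu_i^2\le p^2$. Hence, for any $z>p$,
$$\begin{aligned}\sum_{i\le r}\frac1{z-\nu_i}&=\sum_{i\le r}\left(\frac1z+\frac{\nu_i}{z^2}+\frac{\nu_i^2}{z^2(z-\nu_i)}\right)\\&\le\frac rz+\frac{\xi p}{z^2}+\frac{p^2}{z^2(z-p)}=\frac{r-1}z+\frac1{z-p}+\frac{(\xi-1)p}{z^2}.\end{aligned}$$
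Both values $z=1\pm\sqrt s$ exceed $p$, because $s<g^2$. Averaging over these two values yields
$$\sum_{i\le r}\chi(1-\nu_i)\le\frac{r-1}{1-s}+\chi(g)+\frac{(\xi-1)p(1+s)}{(1-s)^2}.\tag{15}$$

*Step 4: Summation.* We have the identity
$$\chi(g)\left(1+\frac{p^2}{\gamma-s}\right)=\frac g{\gamma-s}=\frac1{1-s}+\frac{p(1+s)}{(1-s)(\gamma-s)}.\tag{16}$$
Combining (13)–(16) gives
$$\frac{\|\mathbf X\|_F^2}k\le\frac\omega s+\frac{r/k}{1-s}+\frac{p^2(\omega-g/k)}{s(\gamma-s)}+\frac{\beta(1+s)}{1-s}\left(\frac1{\gamma-s}+\frac{\xi-1}{1-s}\right).$$
The first choice of $(r,\xi)$ gives (9). The second gives (10), because $\omega\le1$, $1+s\le2$, $1-s\ge\gamma-s$ and $\beta\sqrt r=p\sqrt{\alpha/k}$. ∎

With the first choice, (14)–(16) also show that
$$\operatorname{tr}\mathbf\Lambda\le kF_k(s).\tag{17}$$

## IV. Exact Guarantee of Recovery Under Bounded Noise

### A. SOMPS Under Bounded Noise

Let $\mathbf\Phi_*=[\phi_0,\dots,\phi_L]$ be a square matrix whose Gram matrix is $(1+\mu)\mathbf I-\mu\mathbf 1\mathbf 1^T$. It exists because $L\mu<1$. Equiangular matrices of this kind are the usual extremal examples in the noiseless theory [4], [9]. What is new below is the choice of signal and noise.

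**Theorem 1.** *Let $L\ge1$ and $0<\mu<1/(2L-1)$, and let $\kappa$ be given by (3).*

1. *For every $d$, if $\|\mathbf N\|_2\le\epsilon$ and $C_{\min}>\kappa\epsilon$, then SOMPS succeeds.*
2. *There is a matrix $\mathbf C_*$ with $L+1$ columns and $L$ nonzero rows, all of unit norm, with the following property. If $0<c<\kappa\epsilon$, then the first index selected from $\mathbf Y=c\,\mathbf\Phi_*\mathbf C_*-\epsilon\mathbf I$ is incorrect. If $c=\kappa\epsilon$, an incorrect index ties for the largest score.*
3. *We have $\kappa_d=\kappa$ for $d\ge L+1$, and $\kappa_d<\kappa$ for $d\le L$.*

*Proof.* By scaling, assume $\epsilon=1$. Write $p,g,\gamma$ for $p_L,g_L,\gamma_L$, and let $s$ be a minimizer in (3).

*Part 1.* By (16) and $\omega=a^2+g/L$,
$$\begin{aligned}F_L(s)&=\frac{a^2+g/L}s+\frac{a^2}{1-s}+\frac{g/L}{\gamma-s}+\frac{a^2p^2}{s(\gamma-s)}\\&=\frac{a^2}{s(1-s)}+\frac{b^2}{s(\gamma-s)}=(1+\mu)\kappa^2 .\end{aligned}$$
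For every $k\le L$ we have $s<\gamma_k$. The ratio
$$\frac{\beta_k}{\gamma_k-s}=\frac1{q-k-s(q+k)}$$
increases strictly with $k$. The quantities $p_k^2/(\gamma_k-s)$ and $\omega-g_k/k$ are nonnegative and also increase with $k$. Therefore
$$F_1(s)<\dots<F_L(s)=(1+\mu)\kappa^2.\tag{18}$$
If SOMPS fails, apply (9) at its first incorrect selection. Together with (18), this gives $C_{\min}\le\kappa$.

*Part 2.* Use $\mathbf\Phi_*$ with $\Omega=\{1,\dots,L\}$ and $S=\emptyset$. Then $\langle\psi_i,\psi_j\rangle=\delta_{ij}-p/L$. Put
$$\bar\psi=\frac1L\sum_{i=1}^L\psi_i,\qquad \mathbf u=g\bar\psi+p\psi_0 .$$
For $i\in\Omega$, the vector $\psi_i-\bar\psi$ has norm $a$ and is orthogonal to both $\bar\psi$ and $\psi_0$. Also $\|\bar\psi\|_2^2=g/L$ and $\langle\bar\psi,\psi_0\rangle=-p/L$, so
$$\|\mathbf u\|_2^2=\frac{g^3}L-\frac{2gp^2}L+p^2\Big(a^2+\frac gL\Big)=b^2 .$$
Let $\mathbf X$ have rows $\mathbf x_i^T$, where
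$$\mathbf x_i=\frac{\psi_i-\bar\psi}{1-s}+\bar{\mathbf x},\qquad \bar{\mathbf x}=\frac{\mathbf u}{\gamma-s}.$$
Set $x=b/(\gamma-s)$ and $y=a/(1-s)$. Lemma 2 with $(a_0,b_0,e_0)=(a,b,0)$ gives
$$\|\mathbf x_i\|_2^2=x^2+y^2=(1+\mu)\kappa^2,\qquad \gamma x^2+y^2=2(bx+ay).\tag{19}$$
Let the rows of $\mathbf C_*$ in $\Omega$ be those of $\sqrt\omega\,\mathbf X/\kappa$. They have unit norm.

Put $t=c/\kappa$. By (4) with $\mathbf N=-\mathbf I$, the first-iteration scores are, up to a common factor, the norms of
$$\mathbf z_i=t(\mathbf x_i-p\bar{\mathbf x})-\psi_i\quad(i\in\Omega),\qquad \mathbf z_0=-tp\bar{\mathbf x}-\psi_0 .$$
The orthogonality relations above give
$$\begin{aligned}\|\mathbf z_i\|_2^2&=t^2(g^2x^2+y^2)-2t\big(ay+g\langle\bar{\mathbf x},\bar\psi\rangle\big)+\omega,\\ \|\mathbf z_0\|_2^2&=t^2p^2x^2+2tp\langle\bar{\mathbf x},\psi_0\rangle+\omega .\end{aligned}$$
Subtracting, and using $\langle\bar{\mathbf x},\mathbf u\rangle=bx$ and (19), we find
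$$\|\mathbf z_i\|_2^2-\|\mathbf z_0\|_2^2=t(t-1)(\gamma x^2+y^2)\qquad\text{for every }i\in\Omega .$$
This is negative for $0<t<1$ and zero for $t=1$.

*Part 3.* For $d\ge L+1$, combine Parts 1 and 2, appending zero columns if necessary.

Now let $d\le L$. By (18), a failure with $k<L$ forces $(1+\mu)C_{\min}^2\le F_{L-1}(s)<F_L(s)$. It remains to treat $k=L$.

The Gram matrix $\mathbf\Gamma$ of $[\mathbf\Psi,\psi_j]$ lies in the compact set of symmetric matrices with $|\Gamma_{mn}-\delta_{mn}|\le\beta_L$. All these matrices are positive definite, since $(L+1)\beta_L<1$. By (13),
$$\mathbf\Lambda=[\mathbf\Psi,\psi_j]\,\mathbf Q\,[\mathbf\Psi,\psi_j]^T,$$
where $\mathbf Q$ is a continuous function of $\mathbf\Gamma$. The matrix $\mathbf Q$ is positive definite, because $\mathbf D$ is positive definite and the coefficient of $\psi_j$ in $\mathbf v$ is nonzero.

Thus $\mathbf\Lambda$ has $L+1$ positive eigenvalues, namely those of $\mathbf Q\mathbf\Gamma$. By compactness, they are all at least some $\eta=\eta(L,\mu)>0$. Since $\mathbf N$ has rank at most $L$, (13) and (17) give
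$$L(1+\mu)C_{\min}^2\le\operatorname{tr}\mathbf\Lambda-\eta\le LF_L(s)-\eta .$$
Hence $\kappa_d<\kappa$. ∎

*Remark 1.* The example extends to wide matrices. Replace $\mathbf\Phi_*$ by $\operatorname{diag}(\mathbf\Phi_*,\mathbf\Phi')$, where $\mathbf\Phi'$ is any matrix with unit-norm columns and coherence at most $\mu$, and pad the signal and noise with zero rows. The added atoms have score zero, so the failure persists.

The following corollary compares $\kappa$ with the constant in (2).

**Corollary 1.** *For all admissible $L$ and $\mu$,*
$$\kappa<\sqrt{3+\Delta^{-2}}<2/\Delta .$$
*For fixed $L$, we have $\Delta\kappa\to\sqrt{(2L-2)/(2L-1)}$ as $\Delta\to0$.*

*Proof.* Write $p=p_L$ and $\gamma=\gamma_L$. Then $4b^2=a^2(1-\gamma)^2+2\gamma(1+\gamma)/L$. Dropping the first term of (3) gives a lower bound, and taking $s=\gamma/2$ gives an upper bound:
$$4b^2\le(1+\mu)\gamma^2\kappa^2\le4b^2+\frac{4a^2\gamma}{2-\gamma}.\tag{20}$$
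As $\Delta=(1+\mu)\gamma\to0$, we have $4b^2\to a^2$ and $1+\mu\to2L/(2L-1)$. This proves the limit.

Next, $4\gamma/(2-\gamma)\le2\gamma(1+\gamma)$, so the right side of (20) is at most $1+3\gamma^2-4p^2/L$. Multiplying by $1+\mu$ gives
$$\Delta^2\kappa^2\le(1+\mu)(1+3\gamma^2)-4p\mu=1+3\Delta^2-\mu\big[3(1+\mu)\gamma^2-(1-4p)\big].$$
The bracket is positive because $1-4p\le\gamma^2$. This proves the first inequality, and the second follows from $\Delta<1$. ∎

Near the coherence limit, SOMP therefore tolerates more than twice the noise amplitude that (2) allows.

### B. SOMPT Under Bounded Noise

The same constant is optimal when $L$ is unknown to the algorithm.

**Theorem 2.** *Let $\|\mathbf N\|_2\le\epsilon$ and $\tau=\epsilon$, and put $\zeta=2\sqrt{(1+1/q)/(1+\mu)}$. Then SOMPT succeeds if $C_{\min}>\max\{\kappa_d,\zeta\}\,\epsilon$. In particular, it succeeds if $C_{\min}>\kappa\epsilon$. For $d\ge L+1$, the constant $\kappa$ cannot be lowered, whatever stopping rule is used.*

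*Proof.* By the definition of $\kappa_d$, the first $L$ selections are correct. After them, $\|\mathbf R\|_2=\|\mathbf P_\Omega^\perp\mathbf N\|_2\le\epsilon$. It remains to exclude an earlier stop.

Suppose $k\ge1$ indices remain. By Lemma 1, $|(\mathbf B^n)_{ii}|\le\beta_kp_k^{n-1}$ for $n\ge1$. The Neumann series then gives
$$(\mathbf H^{-1})_{ii}\le1+\beta_k/g_k=1+1/q .$$
We have $\mathbf X=(\mathbf H^{-1}\mathbf\Psi^T)\mathbf\Psi\mathbf X$, and row $i$ of $\mathbf H^{-1}\mathbf\Psi^T$ has squared norm $(\mathbf H^{-1})_{ii}$. Hence
$$\sqrt{1+\mu}\,C_{\min}\le\sqrt{1+1/q}\;\|\mathbf\Psi\mathbf X\|_2 .$$
Since $C_{\min}>\zeta\epsilon$, we get $\|\mathbf\Psi\mathbf X\|_2>2\epsilon$. By (4), $\|\mathbf R\|_2>\epsilon$, so SOMPT continues.

For the second assertion, let $s$ minimize (3). By (18), (16) and $\omega\ge g_1$,
$$(1+\mu)\kappa^2\ge F_1(s)\ge\frac{g_1}s+\frac{g_1}{\gamma_1-s}\ge\frac{4g_1}{\gamma_1}=\frac{4q}{q-1}>4\Big(1+\frac1q\Big).$$
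Thus $\kappa>\zeta$. The last assertion follows from Part 2 of Theorem 1, where the first selection is already incorrect. ∎

### C. Effect of the Number of Sparse Vectors

For $d\le L$, the noise has too few directions to realize the example of Theorem 1. Later iterations, at which fewer rows remain, can then be the critical ones. The next lemma builds a failure at any prescribed iteration from a real harmonic frame.

**Lemma 3.** *Let $1\le k\le L$, and let $r$ be an even integer with $0\le r<\min\{d,k\}$. Then*
$$\kappa_d^2\ge\frac{1-1/q}{1+\mu}\,K(p_k,r/k)^2 .$$
*Moreover, $\kappa_d\ge2$ for $d\ge2$.*

*Proof.* Take $\Omega=\{1,\dots,L\}$, $T=\{1,\dots,k\}$ and $S=\Omega\setminus T$. Once $\mathbf C_T$ and $\mathbf N$ are fixed, we give the rows in $S$, if any, sufficiently large norms. Apply Theorem 1 with sparsity $L-k$ and noise $\mathbf\Phi_T\mathbf C_T+\mathbf N$. It shows that the first $L-k$ iterations select $S$. So it suffices to arrange a failure at the next iteration.

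Use $\mathbf\Phi_*$, and write $p=p_k$ and $\alpha=r/k$. By Lemma 1, the vectors $\psi_0,\dots,\psi_k$ have Gram matrix $\mathbf I-\beta_k\mathbf 1\mathbf 1^T$. Let $\mathbf h$ be the vector in their span with $\psi_0^T\mathbf h=1$ and $\mathbf\Psi^T\mathbf h=0$. Inverting the Gram matrix gives $\|\mathbf h\|_2^2=q/(q-1)$.

Let $\mathbf W\in\mathbb R^{k\times r}$ have the columns
$$\sqrt{2/k}\,\big(\cos(2\pi mn/k)\big)_{n=1}^k,\qquad \sqrt{2/k}\,\big(\sin(2\pi mn/k)\big)_{n=1}^k,\qquad 1\le m\le r/2 .$$
These columns are orthonormal and orthogonal to $\mathbf 1$, and every row of $\mathbf W$ has squared norm $\alpha$. Let $s$ minimize (8), and put $x=p/(1-2p-s)$ and $y=\sqrt\alpha/(1-s)$. Define
$$\mathbf X=\Big[x\mathbf 1,\ \frac{\mathbf W}{1-s}\Big],\qquad \mathbf N=-[\mathbf h,\ \mathbf\Psi\mathbf W],$$
padded with zeros to $d$ columns.

Every row of $\mathbf X$ has norm $K(p,\alpha)$. The columns of $\mathbf\Psi\mathbf W$ are orthonormal and orthogonal to $\mathbf h$, so $\|\mathbf N\|_2^2=q/(q-1)$. By (4), up to a common factor, each $i\in T$ has squared score $(1-p)^2x^2+(y-\sqrt\alpha)^2$, and index $0$ has squared score $(1+px)^2$. These are equal by Lemma 2, so SOMPS fails. Rescaling to $\|\mathbf N\|_2=1$ proves the first claim.

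For the second claim, take orthonormal atoms, $k=1$, $\mathbf C_T=(2,0)$ and $\mathbf N=[-\phi_1,\phi_0]$. Then $\|\mathbf N\|_2=1$, and indices $0$ and $1$ both have score $1$. ∎

**Theorem 3.** *As $L\to\infty$, uniformly over $d\ge2$ and $0<\mu<1/(2L-1)$,*
$$\kappa_d=\big(1+O(L^{-2/5})\big)\max_{1\le k\le L}K\big(p_k,\min\{1,d/k\}\big).$$
*The same formula holds for the threshold of SOMPT with $\tau=\epsilon$.*

*Proof.* Put $K_k=K(p_k,\alpha_k)$ and $\bar K=\max_kK_k$. Since $f_{p,1}\ge4$, we have $\bar K\ge K_1\ge2$. Let $U_k$ be the infimum over $s$ of the right side of (10). By Proposition 1, $\kappa_d^2\le\max_kU_k$.

*Upper bound.* If $k\le L^{4/5}$, then $p_k\le k/L\le L^{-1/5}$ and $p_k/\sqrt k\le L^{-1/2}$. For large $L$ we may take $s=1/2$, which gives
$$K_k^2\le U_k\le4+O(L^{-2/5}).\tag{21}$$
If $k>L^{4/5}$, take the minimizer $s$ of $f_{p_k,\alpha_k}$ and the corresponding point $(x,y)$ of Lemma 2. The last term of (10) equals $2xy/\sqrt k$, which is at most $K_k^2/\sqrt k$. So $U_k\le(1+L^{-2/5})K_k^2$. Together with (21) and $\bar K\ge2$, this proves the upper bound.

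*Lower bound.* If $\bar K$ is attained at some $k\le L^{4/5}$, use (21) and $\kappa_d\ge2$.

Otherwise, let $\bar K$ be attained at $k>L^{4/5}$. Choose an even $r\ge0$ with $\min\{d,k\}-2\le r<\min\{d,k\}$. Replacing $\alpha_k$ by $r/k$ translates the ellipse (7) by at most $\sqrt{2/k}$. Hence
$$K(p_k,r/k)\ge\bar K-\sqrt2\,L^{-2/5}.$$
Lemma 3 now gives the lower bound, because $1/q$ and $\mu$ are at most $1/L$.

Finally, SOMPT fails whenever SOMPS does. By Theorem 2, its threshold lies between $\kappa_d$ and $\max\{\kappa_d,\zeta\}$. Since $\zeta\le2\sqrt{1+1/L}\le\kappa_d\sqrt{1+1/L}$, the same formula holds for it. ∎

**Corollary 2.** *If $L\to\infty$ and $2\le d=o(L)$, then $\kappa_d=(1+o(1))\max\{2,1/\Delta\}$.*

*Proof.* For $\alpha=0$, a point of (7) at distance $\rho$ from the origin satisfies $(1-p)\rho\le1+p\rho$. Equality holds at $(1/(1-2p),0)$, so $K(p,0)=1/(1-2p)$. By monotonicity of (8) in $\alpha$ and by translation of the ellipse,
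$$\frac{q+k}{q-k}\le K_k\le\frac{q+k}{q-k}+\sqrt{\alpha_k}.$$
The right side is increasing for $k\le d$ and convex on $[d,L]$. So it is largest at $k=d$ or $k=L$, and
$$\max\Big\{2,\frac{1+\mu}\Delta\Big\}\le\bar K\le\max\Big\{2+\frac{2d}{q-d},\ \frac{1+\mu}\Delta+\sqrt{\frac dL}\Big\}.$$
The claim follows from Theorem 3, since $q>L$ and $\mu\to0$. ∎

## V. Guarantee of Recovery Under Unbounded Random Noise

Let $\mathbf\Phi$ and $\mathbf C$ be deterministic, and suppose $\|\mathbf N\|_2$ has a continuous distribution function $F_{\mathbf N}$. The SRP bound in [1] is $F_{\mathbf N}(C_{\min}\Delta/2)$. The next theorem gives the optimal bound of this form.

**Theorem 4.** *The SRP of SOMPS satisfies*
$$P_s\ge F_{\mathbf N}(C_{\min}/\kappa).\tag{22}$$
*For $d\ge L+1$, any value of $C_{\min}$ and any continuous distribution function on $[0,\infty)$, there is an instance with these data for which (22) is an equality. For any $\tau<C_{\min}/\kappa$, the SRP of SOMPT is at least $F_{\mathbf N}(\tau)$.*

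*Proof.* By Theorem 1, SOMPS succeeds on the event $\|\mathbf N\|_2<C_{\min}/\kappa$. This gives (22).

For equality, take $\mathbf\Phi=\mathbf\Phi_*$, $\mathbf C=C_{\min}\mathbf C_*$ and $\mathbf N=-Z\mathbf I$, where $Z$ has the prescribed distribution. Append zero columns if necessary. By Parts 1 and 2 of Theorem 1, SOMPS succeeds exactly when $Z<C_{\min}/\kappa$.

The last claim follows from Theorem 2 with $\epsilon=\tau$. ∎

*Remark 2.* If $\mathbf N$ has independent $\mathcal N(0,\sigma^2)$ entries, then $\|\mathbf N\|_2\le\sigma(\sqrt M+\sqrt d+t)$ with probability at least $1-e^{-t^2/2}$ [17]. On this event, SOMPS recovers simultaneously the supports of all signals with
$$C_{\min}>\kappa\sigma(\sqrt M+\sqrt d+t).$$
We do not claim that this is optimal for one fixed signal in white Gaussian noise. In that setting, analyses such as [12]–[14] use more than the distribution of $\|\mathbf N\|_2$ and can give better bounds.

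## VI. Numerical Values

The table evaluates the constants at $\mu=0.0782$, the coherence reported in the simulations of [1]. The entries come from the formulas above, rounded to two decimals.

| $L$ | $2/\Delta$ from [1] | $\sqrt{3+\Delta^{-2}}$ | Optimal $\kappa$ |
|---|---|---|---|
| 2 | 2.61 | 2.17 | 2.07 |
| 4 | 4.42 | 2.81 | 2.59 |
| 6 | 14.31 | 7.36 | 7.04 |

To see the effect of $d$, fix $\Delta=1/2$ and let $L\to\infty$. The constant in (2) is $4$. The true threshold tends to $2$ when $2\le d=o(L)$, and to $K(1/4,1)\approx2.36$ when $d>L$.

## VII. Conclusion

The constant $\kappa$ in (3) is the optimal replacement for $2/\Delta$ in the guarantee of Zhang and Kim, for both stopping rules and for every admissible sparsity and coherence. It is the exact threshold precisely when there are more measurement vectors than nonzero rows. For $2\le d\le L$, Theorem 3 determines the threshold up to a factor that tends to one as $L$ grows. We have not determined its exact value at finite $L$ in that range.
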